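# A Sharp Memory Threshold for Zero-Shot Safety in Cascade Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a cascade system is often trained as if the inner states followed their references instantly, and is then deployed on top of a tracking controller. We ask how much memory the policy may have before its safety certificate stops transferring. We consider mechanical outer dynamics with Gaussian noise, an inner loop with lag $\varepsilon$, and a policy with $w$ recurrent states and a window of past observations. Let $\ell$ be the lag plus the duration of the window. We prove that deployment changes the probability of remaining safe by $O((w^2\ell)^{1/6})$. The bound is uniform over measurable policies and safe sets, and its constant does not depend on the dimension or the sampling period. On a linearized planar quadrotor we prove a matching lower bound whenever $w$ is at least a fixed positive power of $1/\ell$. It holds against every slew-limited inner loop. Thus, certificates transfer uniformly if and only if $w^2\ell\to0$, a threshold of $\frac12\log_2(1/\ell)$ bits.

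## I. Introduction

Reinforcement learning (RL) for robots commonly leaves the fast part of the plant out of the simulator. A quadrotor policy, for instance, commands an attitude, and a classical loop is trusted to deliver it. Rabiei, Mishra and Paternain bounded the resulting loss of reward [2] and of safety [1] for policies that see only the current outer state. Their safety bound compares entire trajectories in total variation, and it grows with the cumulative variation of the reference. In practice, policies also stack past observations [3] or carry a recurrent state [4]. Such a policy can gather evidence that its commands are executed late, and may then behave in ways that almost never occur in the simulator.

Other approaches to reduced-order design do not quantify this effect. Barrier certificates have been lifted to deterministic full-order systems through backup sets [5], simulation functions [6] and singular perturbations [7]. For stochastic systems, time-scale separation gives near-optimality of suitable reduced-order controls [8], [9]. To our knowledge, the dependence of the transfer loss on the memory of the policy has not been studied.

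The closest work on memory concerns the *coin problem*, in which an automaton must detect a small bias in $n$ coin flips [10], [11]. A bias of order $n^{-1/2}$ requires polynomially many states [12]. Braverman, Garg and Zamir [13] showed that the transition from logarithmically to polynomially many states occurs at bias $n^{-1/3}$. These impossibility results do not cover a policy in a feedback loop. Besides its finite memory, the policy reads a real-valued state that it also steers, and could use that state as storage.

This paper determines the cost of memory in zero-shot transfer. Specifically, we (i) prove a safety guarantee of order $(w^2\ell)^{1/6}$, with no condition on the variation of the reference; and (ii) show that this order cannot be improved, by a better analysis or by a better slew-limited controller. The main step is a multiscale argument showing that a noisy physical state, of any dimension, cannot replace recurrent memory.

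Section II describes the system and Section III the policies. Section IV states the two theorems. Section V proves the guarantee, Section VI proves the lower bound on a quadrotor, and Section VII concludes.

## II. Problem Formulation

Let $h>0$ be the sampling period, $T$ the number of steps and $\tau=Th$ the duration of the task. The outer state $S_t=(P_t,V_t)\in\mathbb R^d\times\mathbb R^d$ consists of a position and a velocity. With outer input $A_t$ and inner state $X_t$, it evolves as

$$
V_{t+1}=V_t+hf(S_t,A_t,X_t)+\sigma\sqrt h\,W_t,\qquad P_{t+1}=P_t+hV_{t+1},\tag{1}
$$

where $\sigma>0$ and the $W_t$ are independent $\mathcal N(0,I_d)$ vectors. This is the form of the translational model in [1], with process noise added. All spaces are standard Borel.

**Assumption 1.** The function $f$ is measurable and $\|f\|\le B$ in the Euclidean norm.

We write $\tau_0=\sigma^2/B^2$ for the time over which actuation and noise have comparable effects on the velocity.

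A controller $K$ drives $X_t$ toward a reference $X_t^\star$. The next assumption expresses the cascade structure. It allows nonlinear, dynamic and randomized controllers.

**Assumption 2.** The inner state $X_t$ is a measurable function of $X_0^\star,\dots,X_{t-1}^\star$ and of a random element $\Xi$. The pair $(S_0,\Xi)$ is independent of $(W_t)$.

For a measurable set $\mathcal S_{\rm safe}$, the safety event is

$$
\mathcal E=\bigcap_{t=0}^T\{S_t\in\mathcal S_{\rm safe}\}.
$$

## III. Reduced-Order Policies with Memory

The reduced-order model is (1) with $X_t$ replaced by $X_t^\star$, started from the same $S_0$. For a given policy, $\mathbb P_R$ denotes the law of this model and $\mathbb P_K$ that of the full-order closed loop. Training provides a certificate $\mathbb P_R(\mathcal E)\ge1-\delta$, for instance through the constrained problem in [1]. Our results do not depend on how it was obtained.

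**Definition 1.** Let $w\ge1$ and $k\ge0$ be integers. Put $O_t=(S_{t-k},\dots,S_t)$, with $S_t=S_0$ for $t<0$. A policy belongs to $\Pi(w,k)$ if it has a memory $M_t\in\{1,\dots,w\}$, with $M_0$ fixed, and draws

$$
(A_t,X_t^\star,M_{t+1})\sim\pi_t(\cdot\mid O_t,M_t)
$$

from arbitrary measurable kernels $\pi_t$, using fresh independent randomness.

The window $O_t$ is observed with infinite precision, and the policy knows the time. Only the recurrent state is counted. The policies of [1] belong to $\Pi(1,0)$.

## IV. Transfer Safety Guarantees

We measure the inner loop by the velocity error that it accumulates. Its instantaneous error may be large at all times.

**Assumption 3.** There is a lag $\varepsilon\ge h$ such that, $\mathbb P_K$-almost surely, every interval $I$ of time steps satisfies

$$
\Big\|h\sum_{t\in I}\big(f(S_t,A_t,X_t)-f(S_t,A_t,X_t^\star)\big)\Big\|\le B\varepsilon .
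$$

**Remark 1.** Suppose that $f=f_0(s,a)+Hx$ and $\|HX_t^\star\|\le B$. Consider a stable linear loop with unit static gain, started at rest, so that $HX_t=\sum_{j\ge1}\alpha_jHX^\star_{t-j}$ with $\sum_j\alpha_j=1$. Shifting an interval by $j$ steps changes at most $2j$ terms of a sum. Hence Assumption 3 holds for every such reference, with $\varepsilon=2h\sum_j j|\alpha_j|$. This covers the quadrotor linearized at hover with a proportional-derivative attitude loop.

For nonlinear couplings the assumption is a real restriction, and some restriction is needed. If $f=\cos x$ and the reference alternates rapidly between $\pm1$, a low-pass loop delivers an acceleration near $1$ instead of $\cos1$.

We can now state the main result. Define $\ell=\varepsilon+kh$.

**Theorem 1 (Transfer with Memory).** There is a universal constant $C$ such that, under Assumptions 1–3, every $\pi\in\Pi(w,k)$ and every measurable safe set satisfy

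$$
\big|\mathbb P_K(\mathcal E)-\mathbb P_R(\mathcal E)\big|\le C\Big(1+\frac{\tau}{\tau_0}\Big)\Big(\frac{w^2\ell}{\tau_0}\Big)^{1/6}.\tag{2}
$$

*Proof.* See Section V. ∎

The two kinds of memory have very different costs. A window holds infinitely many bits but is charged only for its duration. Each additional recurrent bit must be compensated by dividing $\ell$ by four. The theorem also applies to any specification checked by a finite automaton, since the automaton can be appended to the memory.

To show that (2) is sharp, consider the planar quadrotor linearized at hover, in normalized units. The pitch $x$ sets the horizontal acceleration, the thrust increment $a$ sets the vertical one, and the altitude $p_z$ must stay above a floor:

$$
f(s,a,x)=(x,a),\quad a,x\in[-1,1],\quad \sigma=1,\quad S_0=0,\quad \mathcal S_{\rm safe}=\{p_z\ge-\tau^2/20\}.\tag{3}
$$

Call an inner loop *slew-limited* if it satisfies Assumption 2 and $|X_{t+1}-X_t|\le2h/\varepsilon$ for all $t$. The first-order lag

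$$
X_{t+1}=X_t+(h/\varepsilon)(X_t^\star-X_t)\tag{4}
$$

is slew-limited. By telescoping, it also satisfies Assumption 3 with $B=2$.

**Theorem 2 (Matching Lower Bound).** Consider (3) with $\varepsilon\ge2h$, $\ell\le1/4$ and $\tau\ge1$.

(i) For every $\kappa>0$ there are $c_\kappa,\ell_\kappa>0$ with the following property. If $\ell\le\ell_\kappa$ and $w\ge\ell^{-\kappa}$, then some $\pi\in\Pi(w,k)$ satisfies, for every slew-limited inner loop,

$$
\mathbb P_R(\mathcal E)-\mathbb P_K(\mathcal E)\ge c_\kappa\min\{1,(w^2\ell)^{1/6}\}.
$$

(ii) For every $\delta\in(0,1/2)$ there is $C_\delta$ with the following property. If $\tau\ge C_\delta$ and $w\ge C_\delta\ell^{-1/2}$, then some $\pi\in\Pi(w,k)$ satisfies, for every slew-limited inner loop,

$$
\mathbb P_R(\mathcal E)\ge1-\delta\qquad\text{and}\qquad\mathbb P_K(\mathcal E)\le\delta .
$$

*Proof.* See Section VI. ∎

For (3)–(4) with fixed $\tau\ge1$ and $\ell\to0$, the worst loss over $\Pi(w,k)$ therefore vanishes if and only if $w^2\ell\to0$. The "only if" direction is part (i) with $\kappa=1/4$. In the range of part (i), the loop (4) is also optimal up to a constant among slew-limited loops.

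The bound of [1] covers more general transition kernels, and it can be smaller than (2) when the reference is nearly constant. For (3)–(4), however, it is of order at least $\varepsilon D/\sqrt h$, where $D$ is the cumulative variation of the reference. A square wave of period about $\varepsilon$ makes this of order $\tau/\sqrt h$. Section VI shows that the two trajectory laws under this square wave stay apart in total variation as $\varepsilon\to0$. Thus Theorem 1 cannot be obtained by bounding that distance.

## V. Analysis

We compare the laws of $Z_t=(O_t,M_t)$ at a single time. Throughout, $C$ denotes a universal constant that may change from line to line. Put

$$
b=\sqrt{h/\tau_0},\qquad N=k+\lceil\varepsilon/h\rceil,\qquad \eta=(w^2b^2N)^{1/6}.
$$

Until the proof of Theorem 1, we assume that $Tb^2\le1$, that $Z_0$ is an arbitrary fixed value, and that the policy and the inner loop are deterministic.

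All variables are then functions of the increments $\xi_t=(V_{t+1}-V_t)/(\sigma\sqrt h)$. Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$, and define the $\mathcal F_t$-measurable vectors

$$
g_t=\tfrac{\sqrt h}{\sigma}f(S_t,A_t,X_t^\star),\qquad e_t=\tfrac{\sqrt h}{\sigma}f(S_t,A_t,X_t)-g_t .
$$

The vector $g_t$ is a function of $Z_t$, whereas $e_t$ may depend on the whole past. For every $t$ and every interval $I$, the assumptions give

$$
\|g_t\|\le b,\qquad\|g_t+e_t\|\le b,\qquad\Big\|\sum_{t\in I}e_t\Big\|\le bN.\tag{5}
$$

We repeatedly use the following property.

> **(M)** For $s\le t$, the window $O_t$ is a function of $(O_s,\xi_s,\dots,\xi_{t-1})$, and $Z_t$ is a function of $(Z_s,\xi_s,\dots,\xi_{t-1})$.

Let $\mathbb Q$ be the law under which the $\xi_t$ are independent standard Gaussian vectors. Expectations and norms $\|\cdot\|_p$ refer to $\mathbb Q$ unless marked otherwise. With $\psi(a,\xi)=e^{a\cdot\xi-\|a\|^2/2}-1$, the densities of $\mathbb P_K$ and $\mathbb P_R$ on $\mathcal F_t$ are

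$$
L_t=\prod_{s<t}\big(1+\psi(g_s+e_s,\xi_s)\big),\qquad L_t^R=\prod_{s<t}\big(1+\psi(g_s,\xi_s)\big).
$$

They are positive, so (5) also holds $\mathbb Q$-almost surely. For $\|a\|\le b$, $p\ge1$ and $s\le t$, scalar Gaussian computations give

$$
\|\psi(a,\xi)\|_3\le Cb,\qquad\|\psi(a,\xi)-a\cdot\xi\|_2\le b^2,\qquad\mathbb E[L_t^p\mid\mathcal F_s]\le e^{p(p-1)/2}L_s^p.\tag{6}
$$

Burkholder's square function inequality in Hilbert space [14], followed by Minkowski's inequality, shows that $\mathbb R^d$-valued martingale differences $y_t$ satisfy

$$
\Big\|\sum_t y_t\Big\|_3\le2\Big(\sum_t\|y_t\|_3^2\Big)^{1/2}.\tag{7}
$$

The main contribution of the tracking error to $L_T-L_T^R$ over an interval $I=[s,s')$ is

$$
Y_I=\sum_{t\in I}L_t\,e_t\cdot\xi_t .
$$

By (5)–(7),

$$
\mathbb E\big[|Y_I|^3\mid\mathcal F_s\big]^{1/3}\le CL_s\,b\sqrt{|I|}.\tag{8}
$$

Let $\mathcal H_I=\mathcal F_s\vee\sigma(O_{s'})$ and $\widehat Y_I=\mathbb E[Y_I\mid\mathcal H_I]$. This is the part of $Y_I$ that is visible from the final window. The first lemma shows that it does not grow with the length of $I$. The proof is a discrete analogue of Bismut's integration by parts [15].

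**Lemma 1 (Evidence Retained by the Plant).** For every interval $I=[s,s')$,

$$
\mathbb E\big[|\widehat Y_I|^3\mid\mathcal F_s\big]^{1/3}\le CL_s\,b\sqrt N .
$$

*Proof.* Condition on $\mathcal F_s$ and divide by $L_s$, so that $L_s=1$. By (8), the times $t\ge s'-4N$ contribute at most $Cb\sqrt N$. We may thus assume that $|I|>4N$ and consider the remaining times.

Let $\Sigma_0=\sum_{t\in I}\xi_t$ and $\Sigma_1=\sum_{t\in I}t\,\xi_t$. Given $\mathcal F_s$, these determine $S_{s'}$. Together with the last $N$ increments of $I$, they determine $O_{s'}$, because $N\ge k$.

For $i\ge0$ let $I_i=[s'-2^{i+1}N,\,s'-2^iN)$. Let $m_i$ be the average of the integers in $I_i$. When $I_i\subset I$, let $\bar\xi_i$ be the average of $\xi_t$ over $I_i$. For $i\ge2$ and $t\in I_i\cap I$, define

$$
c_t=\frac{m_{i-2}-t}{m_{i-2}-m_{i-1}}\in[1,5],\qquad \tilde\xi_t=c_t\bar\xi_{i-1}+(1-c_t)\bar\xi_{i-2}.
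$$

Since $t=c_tm_{i-1}+(1-c_t)m_{i-2}$, the Gaussian vector $\xi_t-\tilde\xi_t$ is uncorrelated with $\Sigma_0$ and $\Sigma_1$. It is also uncorrelated with the increments before $t$ and with the last $N$ increments. Hence it is independent of $\mathcal F_t\vee\mathcal H_I$, and

$$
\mathbb E[L_te_t\cdot\xi_t\mid\mathcal H_I]=\mathbb E[L_te_t\cdot\tilde\xi_t\mid\mathcal H_I].
$$

The contribution of $I_i\cap I=[a,a')$ to $\widehat Y_I$ is therefore $\mathbb E[G\cdot\bar\xi_{i-1}+G'\cdot\bar\xi_{i-2}\mid\mathcal H_I]$, where

$$
G=\sum_{t=a}^{a'-1}c_tL_te_t,\qquad G'=\sum_{t=a}^{a'-1}(1-c_t)L_te_t .
$$

Put $E_t=\sum_{j=a}^tc_je_j$. The weights $c_j$ are monotone and bounded, so (5) and summation by parts give $\|E_t\|\le CbN$. A second summation by parts gives

$$
G=L_{a'}E_{a'-1}-\sum_{t=a}^{a'-1}E_t(L_{t+1}-L_t).
$$

The last sum is a martingale. Thus (6) and (7) yield $\|G\|_3\le CbN(1+b\sqrt T)\le CbN$, and the same holds for $G'$.

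Both averages are independent of $(G,G')$ and have covariance at most $4(2^iN)^{-1}$ times the identity. The contribution of $I_i\cap I$ therefore has $L^3$ norm at most $Cb\sqrt N\,2^{-i/2}$. Summing over $i$ completes the proof. ∎

The evidence that the windows do not retain must pass through the recurrent state. The next lemma bounds this part. Its exponent $1/3$ is the one found for the coin problem in [13]. Its use of distances between the values of memory states is in the spirit of the weight lemma of [16].

**Lemma 2 (Evidence Retained by the Memory).** Let $0=t_0<\dots<t_n=T$. For $0\le i<n$, let $\Theta_i$ be $\mathcal F_{t_{i+1}}$-measurable with

$$
\mathbb E[\Theta_i\mid\mathcal H_{[t_i,t_{i+1})}]=0,\qquad\mathbb E[|\Theta_i|^3\mid\mathcal F_{t_i}]\le\beta^3L_{t_i}^3 .
$$

Then every function $\varphi$ of $Z_T$ with $\|\varphi\|_2\le1$ satisfies

$$
\Big|\mathbb E\Big[\varphi\sum_i\Theta_i\Big]\Big|\le C\beta\,(wn)^{1/3}.
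$$

*Proof.* Reveal the sampled windows in advance. Let $\mathcal G=\sigma(O_{t_0},\dots,O_{t_n})$ and $\mathcal G_i=\mathcal F_{t_i}\vee\mathcal G$. Define $\varphi_i=\mathbb E[\varphi\mid\mathcal G_i]$ and $\Delta_i=\varphi_{i+1}-\varphi_i$. Property (M) and the independence of the increments have three consequences.

(a) We have $\mathcal G_i\subset\mathcal H_{[t_i,t_{i+1})}\vee\sigma(\xi_t:t\ge t_{i+1})$. Hence $\mathbb E[\Theta_i\mid\mathcal G_i]=0$, and $\mathbb E[\varphi\Theta_i]=\mathbb E[\Delta_i\Theta_i]$.

(b) Given $\mathcal F_{t_i}$, the joint law of $\varphi$ and the later windows depends only on $Z_{t_i}$. Hence $\varphi_i$ is a function of $M_{t_i}$ and the sampled windows.

(c) Given $O_{t_i}$, the later windows are independent of $\mathcal F_{t_i}$. Hence $\mathbb Q(M_{t_i}=m\mid\mathcal G)$ is $\mathcal F_{t_i}$-measurable for each $m$. Its value $q_i$ at $m=M_{t_i}$ is almost surely positive and satisfies $\mathbb E[1/q_i]\le w$.

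Hölder's inequality with three factors gives

$$
\mathbb E\sum_i|\Delta_i\Theta_i|\le\Big(\mathbb E\sum_iL_{t_i}^3q_i|\Delta_i|\Big)^{1/3}\Big(\mathbb E\sum_i\Delta_i^2\Big)^{1/3}\Big(\mathbb E\sum_i\frac{|\Theta_i|^3}{L_{t_i}^3q_i}\Big)^{1/3}.
$$

The second factor is at most one, by orthogonality of martingale increments. The third is at most $\beta(wn)^{1/3}$, by (c). It remains to bound the first by a constant.

Draw a second trajectory, marked by primes, so that the two trajectories are independent and identically distributed given $\mathcal G$. Then $\Lambda_i=\varphi_i-\varphi_i'$ is a martingale for $\mathcal G_i\vee\mathcal G_i'$, with $\Lambda_0=0$. By (b), it vanishes on the event $\mathcal C_i=\{M_{t_i}=M'_{t_i}\}$.

Given the first trajectory, $\mathcal C_i$ has probability $q_i$. Given the first trajectory and $\mathcal G_i'$, the increment $\Delta_i'$ has mean zero. Jensen's inequality therefore yields

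$$
\mathbb E[L_{t_i}^3q_i|\Delta_i|]=\mathbb E[L_{t_i}^3\mathbf 1_{\mathcal C_i}|\Delta_i|]\le\mathbb E[L_{t_i}^3\mathbf 1_{\mathcal C_i}|\Lambda_{i+1}-\Lambda_i|].\tag{9}
$$

With $\operatorname{sgn}0=0$, the quantity $|y|-|x|-\operatorname{sgn}(x)(y-x)$ is nonnegative, and it equals $|y-x|$ when $x=0$. Summing, as in Tanaka's formula, gives

$$
\sum_i\mathbf 1_{\mathcal C_i}|\Lambda_{i+1}-\Lambda_i|\le|\Lambda_n|-\sum_i\operatorname{sgn}(\Lambda_i)(\Lambda_{i+1}-\Lambda_i).
$$

The right side has $L^2$ norm at most $2\|\Lambda_n\|_2\le4$. Doob's inequality and (6) give $\|\max_tL_t^3\|_2\le C$. By Cauchy–Schwarz, the sum of (9) over $i$ is at most $C$. ∎

We now apply the two lemmas at every dyadic scale, as in Lévy's construction of Brownian motion.

**Lemma 3 (Summation over Scales).** Every function $\varphi$ of $Z_T$ with $\|\varphi\|_2\le1$ satisfies $|\mathbb E[\varphi Y_{[0,T)}]|\le C\eta$.

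*Proof.* If $T\le N$, then (8) gives the bound $C(b^2T)^{1/2}\le C(b^2T)^{1/6}\le C\eta$. Assume that $T>N$.

Let $\mathcal P_j$ partition $[0,T)$ into consecutive intervals of length $2^jN$, the last possibly shorter. Stop at the first $j$ for which there is only one interval. Then $|\mathcal P_j|\le3T/(2^jN)$ at every level. Define

$$
\Theta_I^0=Y_I-\widehat Y_I\quad(I\in\mathcal P_0),\qquad
\Theta_I^j=\sum_{I'\in\mathcal P_{j-1},\,I'\subset I}\widehat Y_{I'}-\widehat Y_I\quad(I\in\mathcal P_j,\ j\ge1).
$$

These terms telescope:

$$
Y_{[0,T)}=\widehat Y_{[0,T)}+\sum_j\sum_{I\in\mathcal P_j}\Theta^j_I .
$$

If $I'=[a,a')\subset I$, then (M) gives $\mathcal H_I\subset\mathcal H_{I'}\vee\sigma(\xi_t:t\ge a')$. The added increments are independent of $\mathcal F_{a'}$, so $\mathbb E[\widehat Y_{I'}\mid\mathcal H_I]=\mathbb E[Y_{I'}\mid\mathcal H_I]$. It follows that $\mathbb E[\Theta_I^j\mid\mathcal H_I]=0$ at every level.

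Each $\Theta_I^j$ has at most three terms. By Lemma 1, (6) and (8), it satisfies the moment condition of Lemma 2 with $\beta=Cb\sqrt N$, independently of $j$. Applying Lemma 2 to each level gives

$$
|\mathbb E[\varphi Y_{[0,T)}]|\le Cb\sqrt N\Big(1+\sum_{j\ge0}\Big(\frac{wT}{2^jN}\Big)^{1/3}\Big)\le C\eta\,(b^2T)^{1/3}\le C\eta .\qquad∎
$$

Under $\mathbb Q$ the policy observes the plant without moving it. The last lemma restores the feedback.

**Lemma 4 (Short-Horizon Transfer).** The laws of $Z_T$ under $\mathbb P_K$ and $\mathbb P_R$ are within $C\eta$ in total variation.

*Proof.* Let $D_t=L_t-L_t^R$ and $\chi_t=\|\mathbb E[D_t\mid Z_t]\|_2$. The distance in question is at most $\chi_T$. We have $D_0=0$ and

$$
D_{t+1}-D_t=L_te_t\cdot\xi_t+L_tr_t+D_t\psi(g_t,\xi_t),\tag{10}
$$

where $r_t=\psi(g_t+e_t,\xi_t)-\psi(g_t,\xi_t)-e_t\cdot\xi_t$.

Fix $n\le T$ and a function $\varphi$ of $Z_n$ with $\|\varphi\|_2\le1$. Multiply (10) by $\varphi$, sum over $t<n$ and take expectations. The first term contributes at most $C\eta$, by Lemma 3 with horizon $n$. The $L_tr_t$ are martingale differences of $L^2$ norm at most $Cb^2$, by (6). They contribute at most $Cb^2\sqrt T\le Cb\le C\eta$.

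For the third term, let $z_t=\mathbb E[\varphi\,\psi(g_t,\xi_t)\mid\mathcal F_t]$. By (M), $z_t$ is a function of $Z_t$. Thus

$$
|\mathbb E[\varphi D_t\psi(g_t,\xi_t)]|=|\mathbb E[D_tz_t]|\le\chi_t\|z_t\|_2 .
$$

Since $\psi(g_t,\xi_t)$ is $\mathcal F_{t+1}$-measurable and conditionally centered, we may replace $\varphi$ in $z_t$ by $\mathbb E[\varphi\mid\mathcal F_{t+1}]-\mathbb E[\varphi\mid\mathcal F_t]$. Conditional Cauchy–Schwarz and orthogonality then give $\sum_t\|z_t\|_2^2\le Cb^2$.

Taking the supremum over $\varphi$, we obtain

$$
\chi_n^2\le C\eta^2+Cb^2\sum_{t<n}\chi_t^2 .
$$

Since $Tb^2\le1$, Grönwall's inequality yields $\chi_T\le C\eta$. ∎

*Proof of Theorem 1.* If $b>1$, then $\ell/\tau_0>1$ and (2) is trivial. Assume that $b\le1$.

Condition on $S_0$, on $\Xi$ and on the random seeds of the policy. These are independent of the noise. The inner loop becomes deterministic, and the policy becomes a deterministic member of $\Pi(w,k)$. It suffices to prove (2) in this case and average.

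Append to $M_t$ one bit recording whether $S_0,\dots,S_{t-1}$ were all safe. There are now $2w$ memory states, and $\mathcal E$ is determined by $Z_T$.

Split the horizon at times $0=s_0<\dots<s_m=T$ into pieces of at most $\lfloor b^{-2}\rfloor$ steps, with $m\le1+2\tau/\tau_0$. In the reduced-order model $Z_t$ is a Markov chain. Let $u_j(z)\in[0,1]$ be the probability of $\mathcal E$ for this chain started from $z$ at time $s_j$. Then

$$
\mathbb P_K(\mathcal E)-\mathbb P_R(\mathcal E)=\sum_{j<m}\mathbb E_K\big[u_{j+1}(Z_{s_{j+1}})-u_j(Z_{s_j})\big].
$$

Given $\mathcal F_{s_j}$, the $j$-th term is the difference between the expectations of $u_{j+1}(Z_{s_{j+1}})$ in the two models, both started from $Z_{s_j}$. The bounds (5) hold on each piece, so Lemma 4 bounds this term in absolute value by $C(4w^2b^2N)^{1/6}$. Finally, $b^2N\le2\ell/\tau_0$, which gives (2). ∎

## VI. Lower Bounds for the Planar Quadrotor

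We prove Theorem 2 with a policy that shakes the pitch reference, tests whether the vehicle follows, and dives if it does not.

### A. Probing the Inner Loop

**Lemma 5.** There is $\lambda\in[\ell/4,\ell]$ such that a policy in $\Pi(4,k)$ can produce one sign per frame of duration $\lambda$, using only the horizontal velocity, with the following properties. Under $\mathbb P_R$ the signs are independent and fair. Under any slew-limited loop, and given $\Xi$, they are independent with means in $[\gamma,5\gamma]$, where $\gamma=\sqrt\lambda/40$. The policy may also lower all these means by $\gamma/2$.

*Proof.* Let $N_0=\lfloor\varepsilon/(2h)\rfloor$. The reference equals $+1$ for $N_0$ steps, then $-1$ for $N_0$ steps, and repeats. A frame consists of $\max\{1,\lfloor k/(2N_0)\rfloor\}$ periods. Its duration $\lambda$ lies between $\frac12\max\{\varepsilon,kh\}$ and $\max\{\varepsilon,kh\}$.

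With $v_t$ the horizontal velocity, define for each frame

$$
\rho=\lambda^{-1/2}\sum_{t\in\text{frame}}\big(h-X_t^\star(v_{t+1}-v_t)\big).
$$

Under $\mathbb P_R$ these statistics are independent $\mathcal N(0,1)$ variables. In deployment, the inner trajectory is deterministic given $\Xi$. Pairing $t$ with $t+N_0$ and using the slew limit gives

$$
\Big|\sum_{t\in\text{period}}X_t^\star X_t\Big|\le N_0^2\,\frac{2h}{\varepsilon}\le N_0 .
$$

The statistics are therefore independent Gaussians of variance one, with means $\mu\in[\frac12\sqrt\lambda,\frac32\sqrt\lambda]\subset[0,\frac34]$.

It suffices to draw, independently in each frame, a sign whose mean given the velocities is $\frac18\sin\rho$. Averaged over the noise, this mean is $0$ in the reduced-order model and $\frac18e^{-1/2}\sin\mu\in[\gamma,5\gamma]$ in deployment.

If $k\ge2N_0$, then $\rho$ can be read from the window at the end of the frame. Otherwise the frame is one period, and $\rho=a_1+a_2+a_3$, where the three terms depend on the velocity at its start, middle and end. Every complex number of modulus $1/2$ is the mean of a random element of $\{\pm1,\pm\mathrm i\}$. At the start, store such an element $\omega_1$ with mean $e^{\mathrm ia_1}/2$. In the middle, replace it by $\omega_2$ with mean $\omega_1e^{\mathrm ia_2}/2$. At the end, draw a sign with mean $\operatorname{Im}(\omega_2e^{\mathrm ia_3})/2$. Given the velocities, this sign has mean $\frac18\sin\rho$.

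In both cases the last draw has mean in $[-\frac12,\frac12]$, so it can be lowered by $\gamma/2$. ∎

### B. Amplifying the Evidence

We use recursive majority without a memory stack, an idea due to Braverman, Garg and Zamir [13]. We prove the version that we need.

**Lemma 6.** Let $r_1,\dots,r_J$ be positive integers with product $\bar r$. There is a randomized, time-varying automaton with at most $6\sum_jr_j$ states that reads at most $r_1^2\prod_{j\ge2}(2r_j^3)$ signs and outputs a sign, with the following property. If the inputs are independent with means in $[\gamma,\gamma']\subset[0,1/\bar r]$, then the output has mean in $[4^{-J}\gamma\bar r,\ \gamma'\bar r]$.

*Proof.* Consider a counter that starts at zero, adds one sign per round for $r^2$ rounds, and is absorbed at $\pm r$. Suppose that each added sign has conditional mean in $[\gamma,\gamma']\subset[0,1/r]$. Let $\Gamma$ be the final value and $\theta$ the number of moves.

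Each move increases the square of the counter by at most $1+2r\gamma'\le3$ in conditional expectation, so $\mathbb E\Gamma^2\le3\mathbb E\theta$. Either $\theta=r^2$ or $\Gamma^2=r^2$. Hence $r^2/4\le\mathbb E\theta\le r^2$. Since $\gamma\mathbb E\theta\le\mathbb E\Gamma\le\gamma'\mathbb E\theta$, a sign drawn with conditional mean $\Gamma/r$ has mean in $[\gamma r/4,\gamma'r]$. This proves the case $J=1$.

For $J\ge2$, feed a counter with $r=r_J$ by outputs of the automaton for $J-1$. Divide each round into $2r-1$ time slots, one for each integer $z$ with $|z|<r$, and each long enough for one run of that automaton.

If the counter equals $z$ at the start of slot $z$ and has not moved in this round, discard it and run the smaller automaton. At the end of the slot, set the counter to $z$ plus the output, recovering $z$ from the time. In all other slots, keep only the counter and a flag saying whether it has moved.

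This adds $2(2r+1)\le6r$ states and multiplies the length by at most $2r^3$. Each run reads fresh inputs, so the counter estimate applies to its output and completes the induction. ∎

### C. Deployment on the Full-Order System

*Proof of Theorem 2.* The policy runs a test on the signs of Lemma 5, which ends by time $\tau/4$ and may raise an alarm. It uses $A_t=0$, except that after an alarm it uses $A_t=-1$ for all $t\ge\lfloor T/2\rfloor$. This dive never raises the altitude, and it lowers the final altitude by at least $\tau^2/8$.

Let $p_0$ and $p_1$ be the probabilities of $\mathcal E$ without and with the dive. They are the same in both models. The alarm is independent of the vertical noise, so in each model

$$
\mathbb P(\mathcal E)=p_0-(p_0-p_1)\,\mathbb P(\text{alarm}).\tag{11}
$$

If the uncontrolled vertical speed never exceeds $\tau/20$, the uncontrolled altitude stays within $\pm\tau^2/20$. The flight is then safe without the dive and unsafe with it. For a standard Brownian motion $\mathsf B$, it follows that

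$$
p_0-p_1\ge p(\tau):=\Pr\Big(\sup_{[0,1]}|\mathsf B|\le\sqrt\tau/20\Big).
$$

Here $p(\tau)\ge p(1)>0$, and $p(\tau)\to1$ as $\tau\to\infty$.

*Part (i).* We use at most $n=\lfloor1/(4\lambda)\rfloor$ frames, so $1/(8\ell)\le n\le1/\ell$. Fix $J\ge2$ with $3(J-1)\kappa>1$, and set

$$
r_1=\Big\lfloor\min\Big\{\frac{w}{24J},\sqrt{2^{-J}n}\Big\}\Big\rfloor,\qquad r_2=\dots=r_J=\Big\lfloor\Big(\frac{2^{-J}n}{r_1^2}\Big)^{1/(3(J-1))}\Big\rfloor .
$$

For $\ell\le\ell_\kappa$, all these integers lie in $[1,w/(24J)]$. The automaton of Lemma 6 then reads at most $n$ signs, and together with the probe it uses at most $w$ states. Moreover,

$$
c_\kappa(nr_1)^{1/3}\le\bar r\le\sqrt n\le\frac1{5\gamma}.
$$

Here and below, $c_\kappa>0$ may change from one occurrence to the next.

Raise the alarm if the output is $+1$. By Lemma 6, the output has mean zero in the reduced-order model. In deployment its mean is at least

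$$
4^{-J}\gamma\bar r\ge c_\kappa(r_1^2\ell)^{1/6}\ge c_\kappa\min\{1,(w^2\ell)^{1/6}\}.
$$

The claim follows from (11).

*Part (ii).* Lower the means by $\gamma/2$. They now equal $-\gamma/2$ in the reduced-order model and are at least $\gamma/2$ in deployment. Add $n=\lfloor\tau/(4\lambda)\rfloor$ signs in a counter $\Gamma_i$ absorbed at $\pm r$, where $r=\lceil\gamma^{-1}\log(4/\delta)\rceil$. Raise the alarm if the counter ends at $r$. This uses $4(2r+1)\le C_\delta\ell^{-1/2}$ states.

In deployment, $e^{-\gamma\Gamma_i}$ is a supermartingale, because $\gamma/2\ge\tanh(\gamma/2)$. The counter therefore ends at $-r$ with probability at most $e^{-\gamma r}\le\delta/4$. Its expected number of moves is at most $2r/\gamma$. Hence it remains unabsorbed with probability at most $2r/(\gamma n)\le C\log(4/\delta)/\tau$. The reduced-order model is symmetric.

For $\tau\ge C_\delta$, the test thus errs with probability at most $\delta/2$ in each model, and $p(\tau)\ge1-\delta/2$. Then $p_0\ge1-\delta/2$ and $p_1\le\delta/2$, and (11) gives the claim. ∎

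## VII. Conclusion

We have shown that the memory of a policy governs whether its reduced-order safety certificate survives deployment on a noisy cascade. The worst-case loss has order $\min\{1,(w^2\ell)^{1/6}\}$ once $w$ is at least a fixed positive power of $1/\ell$, and the upper bound holds for every $w$. When $w^2\ell\to0$, every policy transfers, however rapidly it changes its reference. A constant number of bits above $\frac12\log_2(1/\ell)$, a certified policy can fail with probability close to one under every slew-limited controller.

These are worst-case scaling laws. We have not optimized the constants, and we do not claim that the exponent is sharp for bounded $w$. The policies of Section VI are adversarial, and it remains open whether ordinary training produces policies that are as sensitive. Extensions to state-dependent or non-Gaussian noise are also left for future work.
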